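# How Much Asymmetry Simple Exploration Can Bear: Sharp Covering Length Bounds Beyond Locally Symmetric Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Brunskill (2018) identified locally symmetric actions as a property that makes a Markov decision process (MDP) friendly to random exploration. We ask what it costs to break this property, and give sharp answers in three settings. In any MDP with $S$ states, $A$ actions, diameter $D$ and asymmetry $\alpha$ (a squared Hellinger distance), the covering length is $\widetilde O(SAD\,e^{2\sqrt{\alpha D}})$. The constant 2 is optimal, and we find the exact extremal function for the hitting time. In a deterministic MDP with a fixed number $k$ of one-way actions, the worst hitting time is asymptotically $SA\,(D/(k+1))^{k+1}$. In an open grid world of dimension $d\ge2$, the worst-case cost per redirected action is a factor $(d+\sqrt{d^2-1})^{1/(d-1)}$. None of these bounds assumes anything about the stationary distribution or the spectrum.

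## 1. Introduction

Acting uniformly at random is the simplest way to explore. In some domains it works, and in others it needs exponential time. Liu and Brunskill (2018) bound the time it takes in terms of the stationary distribution of the random walk and an eigenvalue of its Laplacian. They also give a condition that can be read directly from the dynamics. If the MDP has *locally symmetric actions*, so that every move is matched by an equally likely reverse move, then the stationary distribution is uniform.

Few domains meet this condition exactly. A grid world may have wind or a one-way door, and a game may have a few places that send the player back to the start. Some such violations must be ruled out, since a chain with a trapdoor at every state is exponentially hard. Between exact symmetry and the chain, a bound in terms of the stationary distribution is hard to use, because that distribution is what we no longer know. We therefore ask: *how much can a given amount of asymmetry slow down random exploration?*

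Our first answer is a square-root law, valid in every communicating MDP. The logarithm of the slowdown is at most twice the square root of asymmetry times diameter, and this cannot be improved. Our second answer concerns asymmetry confined to a few actions. Each one-way action costs at most one power of the diameter, and the worst case is a corridor with evenly spaced trapdoors. Our third answer shows that open space is far more tolerant than a corridor. Suppose an adversary redirects $k$ actions of a grid world, building walls, one-way doors, trapdoors or teleporters. In the plane, the worst covering length then grows like $(2+\sqrt3)^k$. We find the exact base in every dimension $d\geq 2$.

This robustness comes from local symmetry itself. We exhibit two MDPs with the same stationary distribution and the same Laplacian. The locally symmetric one remains easy after any two actions are redirected, while the other can be made exponentially hard.

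## 2. Related Works

Analyses of $Q$ learning usually take the quality of exploration as an input. It enters through the covering length (Even-Dar and Mansour, 2003), through stationary probabilities and mixing times (Li et al., 2020), or through hitting times (Peng, 2026). Laidlaw et al. (2023) study a finite-horizon version of the covering length on benchmarks. We bound such inputs using only the structure of the dynamics.

For symmetric walks, hitting and cover times are controlled by distance and electrical resistance (Aleliunas et al., 1979; Chandra et al., 1989; Ding et al., 2012). At zero asymmetry our hitting time bound reduces to the resistance bound. Extensions to non-reversible walks assume an Eulerian graph (Boczkowski et al., 2016), or take stationary flows or commute times as given (Gaudillière and Landim, 2014; Lehec, 2012). For deterministic dynamics, Chung (2005) bounds ratios of stationary probabilities by $A^D$. Aksoy et al. (2016) find the largest ratio over all digraphs, and show that it is near one under degree and discrepancy conditions. With $k$ one-way actions, Theorem 5 bounds the ratio by $e^{2\sqrt{kD}}$ with no further condition.

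Perturbation theory compares the stationary distribution with that of a reference chain, either entrywise (O'Cinneide, 1993; Thiede et al., 2014) or in total variation (Como and Fagnani, 2015). Our questions are extremal, and they allow transitions to be created and destroyed.

The closest work to our grid theorem concerns the least positive harmonic measure of an $n$-point set. Calvert et al. (2023) proposed a spiral tunnel as the extremal set in $\mathbb Z^2$. Cai et al. (2023) proved that the decay is exponential in every dimension $d\ge2$. Cai et al. (2024) obtained the planar rate $(2+\sqrt3)^{-2n+\Theta(\sqrt n)}$ and note that the rate is unknown for $d\ge3$. Our lower bound adapts the tunnel idea, and $2+\sqrt3$ appears for the same reason. Our adversary pays per action and may choose any destination, so the problems differ, and we do not settle theirs for $d\ge3$. Our upper bound uses an energy estimate in place of their removal and planar bypass arguments, and gives the exact rate in all dimensions $d\geq2$.

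Several tools are borrowed. Testing an equation against the reciprocal of its solution goes back to Moser (1961), and Bogachev and Röckner (1995) give related estimates for invariant measures of diffusions. The reduction to a corridor is in the spirit of Talenti (1976). Our tree-and-corridor examples are bounded-degree versions of the lollipop (Brightwell and Winkler, 1990). Random paths are a standard way to build flows (Lyons and Peres, 2016).

## 3. Preliminaries

We consider an MDP with $S\ge2$ states, $A$ actions, transition probabilities $P(v|u,a)$, discount $\gamma$ and values bounded by $V_{\max}$. Throughout, the MDP is *communicating*: every state can be reached from every other. Put
$$w(u,v)=\sum_a P(v|u,a).$$
Random exploration is the irreducible Markov chain with transition matrix $w/A$. Its stationary distribution is $\phi$. With $\tau_t$ the first time at state $t$, the maximal hitting time of this chain and the diameter of the MDP are
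$$H=\max_{s,t}\mathbb E_s\tau_t,\qquad D=\max_{s,t}\min_\pi \mathbb E^\pi_s\tau_t .$$

**Definition 1.** The *covering length* $L$ is the least $n$ such that, from any initial state-action pair, the first $n$ pairs visited include all $SA$ pairs with probability at least $1/2$.

**Theorem 2** (Even-Dar and Mansour, 2003). *Fix $\nu\in(1/2,1)$, and use the learning rate $n^{-\nu}$ at the $n$th update of each pair. With probability at least $1-\delta$, $Q$ learning is within $\epsilon$ of $Q^*$ in maximum norm after a number of steps polynomial in $L$, $V_{\max}$, $1/\epsilon$, $1/(1-\gamma)$ and $\ln(1/\delta)$.*

As Liu and Brunskill observe, a polynomial $L$ therefore makes random exploration followed by greedy exploitation a PAC algorithm. By Lemma 10, $L$ and $H$ are nearly interchangeable:
$$H/2\le L\le 2(A+1)(H+1)\ln(eSA).\tag{1}$$

**Definition 3** (Liu and Brunskill, 2018). An MDP has *locally symmetric actions* if, for all $u,v$, the actions that can lead from $u$ to $v$ can be matched bijectively with those that can lead from $v$ to $u$, so that matched actions make these moves with equal probability.

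In such an MDP, $w$ is symmetric.

## 4. Covering Length Bounds

We first measure how far $w$ is from symmetric, and then bound exploration in terms of that distance. All proofs are in the appendices.

**Definition 4.** The *asymmetry* of an MDP is the following sum over unordered pairs of states:
$$\alpha=\sum_{\{u,v\}}\Big(\sqrt{w(u,v)}-\sqrt{w(v,u)}\Big)^2 .$$
Its *resistance* $R$ is the least number such that every real function $g$ on the states satisfies
$$(\max g-\min g)^2\le R\,\mathcal E(g),\qquad\text{where}\quad \mathcal E(g)=\sum_{u,v}w(u,v)\big(g(u)-g(v)\big)_+^2 .$$

For symmetric $w$, $R$ is the largest effective resistance between two states. In every MDP we have $R\le D$ (Lemma 11), so **each upper bound below also holds with $D$ in place of $R$**.

Define an increasing function $F$ by $F(0)=1$ and
$$F(x)=\frac{\sinh2\theta}{2\theta},\qquad\text{where }\theta>0\text{ solves }\ \theta(\theta-\tanh\theta)=x .$$

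**Theorem 5.** *Every communicating MDP satisfies*
$$\frac{\phi_{\max}}{\phi_{\min}}\le e^{2\sqrt{\alpha R}},\qquad H\le SAR\,F(\alpha R)\le SAR\,e^{2\sqrt{\alpha R}},$$
*and*
$$L\le 2SA(R+1)\ln(eSA)\,e^{2\sqrt{\alpha R}} .$$

The next theorem shows that $F$ is optimal at every point. It also shows that the exponent is attained by perturbing *any* deterministic locally symmetric MDP.

**Theorem 6.**

*(a) For every $x>0$ there is a sequence of three-action MDPs with $\alpha D\to x$ and $H/(SAD)\to F(x)$.*

*(b) Take any deterministic locally symmetric MDP, with resistance $R$, and any $\alpha_0>0$. One can let each action fail, leaving the agent in place, with a probability at most $2\sqrt{\alpha_0/R}$, so that the new MDP is communicating and has*
$$\alpha\le\alpha_0,\qquad \phi_{\max}/\phi_{\min}=e^{2\sqrt{\alpha_0R}},\qquad L\ge \tfrac A2\,e^{2\sqrt{\alpha_0R}} .$$

**Few one-way actions.** The examples above spread their asymmetry over many states. Concentrated asymmetry does less harm. Let
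$$q(u)=\sum_v\big(w(u,v)-w(v,u)\big)_+$$
be the one-way mass at $u$, and note that $\alpha\le\sum_u q(u)$. In a deterministic MDP, $\sum_u q(u)$ counts the moves left over after opposite moves are paired. We call these *one-way actions*. Redirecting one action creates at most two of them.

**Theorem 7.** *Let $q_1,\dots,q_k$ be the one-way masses of the states where $q>0$, and let $e_j$ be the $j$th elementary symmetric polynomial. Then*
$$H\le SA\sum_{j=0}^k e_j(q_1,\dots,q_k)\Big(\frac R{j+1}\Big)^{j+1}.$$
*In particular, a deterministic MDP with at most $k$ one-way actions has*
$$H\le SA\sum_{j=0}^k\binom kj\Big(\frac D{j+1}\Big)^{j+1}=\big(1+O_k(1/D)\big)\,SA\Big(\frac D{k+1}\Big)^{k+1}.$$
*For every fixed $k$, there are three-action deterministic MDPs with $D\to\infty$ that attain this bound asymptotically.*

**Open grids.** The *open grid world* has state space $\{1,\dots,N\}^d$, so $S=N^d$. Its $A=2d$ actions move one step along an axis, or stay in place when blocked by the outer wall. To *redirect* a state-action pair is to give it an arbitrary deterministic destination. Let $L_k$ be the largest covering length among communicating MDPs obtained by redirecting at most $k$ pairs. Put
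$$\Lambda_d=\big(d+\sqrt{d^2-1}\big)^{1/(d-1)},\qquad\text{so that}\quad\Lambda_2=2+\sqrt3,\quad\Lambda_3=1+\sqrt2 .$$

**Theorem 8.** *For each $d\ge2$ there is a constant $C$ such that, whenever $k\ge1$ and $N\ge8k^2$,*
$$S\,\Lambda_d^{\,k}\,e^{-Ck^{1-1/d}}\ \le\ L_k\ \le\ S\,\Lambda_d^{\,k}\,(\ln S)^{C\sqrt k}.$$

Together with Theorem 2, these bounds give new sufficient conditions for PAC learning.

**Corollary 9.** *$Q$ learning with random exploration followed by greedy exploitation is PAC on any family of communicating MDPs of polynomial diameter that satisfies one of the following:*

1. *$\alpha R=O(\ln^2(SA))$;*
2. *a bounded number of states have positive one-way mass;*
3. *the MDPs are open grid worlds of fixed dimension $d\ge2$ with $O(\ln S)$ redirected actions.*

## 5. Theoretical Bounds and Links to Benchmark Domains

We now apply the bounds to several of the domains discussed by Liu and Brunskill.

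**Grid World.** With $k\sim c\ln S$ redirected actions, Theorem 8 gives the exact polynomial exponent
$$L_k=S^{\,1+c\ln\Lambda_d+o(1)} .$$
So the number of adversarial changes that an open grid tolerates is of order exactly $\ln S$. In the corridor examples of Theorem 7, each single change raises the exponent.

**Taxi.** Movement is locally symmetric. Picking up, dropping off and restarting need not be. However, the number of states where these operations have any effect depends only on the number of landmarks. If the task is communicating and the landmarks are fixed in number, Theorem 7 gives a covering length polynomial in the size of the map, for every layout of walls. No operation has to be made reversible.

**Chain MDP.** The usual chain of length $n$ has $\alpha=\Theta(n)$ and $D=\Theta(n)$, so Theorem 5 gives $e^{O(n)}$, which is the right order of exponent. Two variants show why spectral information cannot explain our results. Both have states $0,\dots,n$, with $n\geq 2$, and four deterministic actions with the following destinations.

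| | from $0$ | from $0<i<n$ | from $n$ |
|---|---|---|---|
| $M_1$ | $0,\ 1,\ 1,\ n$ | $i-1,\ i-1,\ i+1,\ i+1$ | $n,\ n-1,\ n-1,\ 0$ |
| $M_2$ | $0,\ 1,\ n,\ n$ | $i-1,\ i-1,\ i-1,\ i+1$ | $n,\ n-1,\ n-1,\ n-1$ |

Both have uniform $\phi$, and $w_1=(w_2+w_2^\top)/2$. Hence both have the directed Laplacian $I-w_1/4$ in the sense of Chung (2005). Since $M_1$ is locally symmetric, any two redirections that keep it communicating leave $L=O(n^6\ln n)$, by Theorem 7 and (1). In $M_2$, turn the two actions $0\to n$ into self-loops. The MDP still communicates, but $\phi(n)\le3^{-n}$, so $L\ge2\cdot3^n$ by Lemma 10.

**Montezuma's Revenge.** We prove nothing about this game, but our bounds refine the trapdoor explanation of its difficulty. In an otherwise symmetric domain of polynomial diameter, a bounded number of trapdoors cannot make exploration superpolynomial.

## 6. Conclusion

Local symmetry degrades at rates that can be computed exactly. In general the exponent is $2\sqrt{\alpha R}$. A one-way action costs one power of the diameter in the worst case, and a redirected action in an open grid costs a factor $\Lambda_d$. The exact leading constants in Theorems 6(a) and 7 concern the hitting time, and they transfer to the covering length up to the factor in (1). We have not matched the lower-order factors in Theorem 8, or treated $k$ beyond order $\sqrt N$.

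## Appendix A. Preliminaries

For a target $t$, the function $h(u)=\mathbb E_u\tau_t$ satisfies $h(t)=0$ and
$$\sum_v w(u,v)\big(h(u)-h(v)\big)=A\qquad(u\ne t).\tag{2}$$
In every upper bound on $H$, we choose $s$ and $t$ with $h(s)=H$, so that $0\le h\le H$.

The first lemma is standard, and implies (1).

**Lemma 10.** *We have $1/\phi_{\min}\le H+1$ and*
$$\tfrac12\max\{H,\ A/\phi_{\min}\}\le L\le2\,(H+A/\phi_{\min})\ln(eSA).$$

*Proof.* The mean return time to $t$ is $1/\phi(t)$, and it is at most $1+H$.

Each block of $L$ steps visits a given state with conditional probability at least $1/2$, so $H\le2L$. From stationarity, $L$ steps visit $(t,a)$ with probability at most $L\phi(t)/A$, so $L\ge A/(2\phi_{\min})$.

Next consider the excursions from $t$, up to and including the first one that begins with action $a$. By Wald's identity their expected total length is $A/\phi(t)$. Hence every hitting time of the state-action chain is at most
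$$1+H+(A/\phi_{\min}-1)=:T.$$
Matthews' bound (Levin and Peres, 2017, Theorem 11.2) says that an irreducible chain on $n$ points has expected cover time at most its maximal hitting time times $\sum_{j<n}1/j$. Counting the initial pair adds $1\le T/(SA)$. The expected number of pairs needed to cover is thus at most $T\ln(eSA)$. Markov's inequality finishes the proof. ∎

The second lemma connects resistance with control.

**Lemma 11.** *Fix $s\ne t$. Among functions with $g(s)=1$ and $g(t)=0$, $\mathcal E$ has a minimizer with values in $[0,1]$, and it satisfies*
$$\sum_v w(u,v)\big(g(u)-g(v)\big)_+\le\mathcal E(g)\qquad\text{for all }u.$$
*Consequently $R\le D$.*

*Proof.* Truncation to $[0,1]$ does not increase $\mathcal E$, so a minimizer exists by compactness. Put $i(u,v)=w(u,v)(g(u)-g(v))_+$. Since $\mathcal E$ is continuously differentiable, optimality says that $i$ has equal inflow and outflow at every state other than $s$ and $t$. It is therefore a flow from $s$ to $t$, of value
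$$\sum_{u,v}i(u,v)\big(g(u)-g(v)\big)=\mathcal E(g).$$
The flow runs strictly downhill in $g$, so it is acyclic and decomposes into simple paths. The outflow at any state is thus at most $\mathcal E(g)$.

Because $P(v|u,a)\le w(u,v)$, every action lowers $g$ by at most $\mathcal E(g)$ in expectation. By optional stopping, every policy has $\mathcal E(g)\,\mathbb E_s^\pi\tau_t\ge1$ whenever the expectation is finite. Hence $\mathcal E(g)\ge1/D$. As $s$ and $t$ were arbitrary, rescaling gives $R\le D$. ∎

## Appendix B. Proofs in Section 4

When a pair $\{u,v\}$ is fixed, we write $w=w(u,v)$ and $w'=w(v,u)$.

### B.1 Asymmetry and Resistance

We bound the stationary distribution and the hitting time separately, and then combine them.

**Lemma 12.** $\mathcal E(\ln\phi)\le4\alpha$.

*Proof.* Stationarity gives $\sum_u w(u,v)\phi(u)/\phi(v)=A$ for every $v$. Therefore
$$\sum_{u,v}w(u,v)\Big(\frac{\phi(u)}{\phi(v)}-1\Big)=0 .$$
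Label each pair so that $\rho=\phi(u)/\phi(v)\ge1$. Its contribution to this sum, plus $2(\sqrt w-\sqrt{w'})^2$, equals
$$w(\rho+1)+w'\,\frac{\rho+1}\rho-4\sqrt{ww'}\ \ge\ w\,\frac{(\rho-1)^2}{\rho+1}\ \ge\ \frac w2\ln^2\rho .$$
The first inequality minimizes over $\sqrt{w'}$. The second uses $\rho+1\le2\rho$ and $(\rho-1)/\sqrt\rho\ge\ln\rho$. Summing over pairs gives $2\alpha\ge\mathcal E(\ln\phi)/2$. ∎

**Lemma 13.** *For every $\theta>0$,*
$$\frac{\theta^2}R\le\alpha+\frac{SA\sinh^2\theta}H .$$

*Proof.* Define $g$ by $\tanh g(u)=h(u)\tanh\theta/H$. Then $0\le g\le\theta$, with $g(t)=0$ and $g(s)=\theta$. Multiply (2) by $\sinh g(u)\cosh g(u)\tanh\theta/H$, which vanishes at $t$, and sum over $u$:
$$\sum_{u,v}w(u,v)\sinh g(u)\cosh g(u)\,\big(\tanh g(u)-\tanh g(v)\big)\le\frac{SA\sinh^2\theta}H .\tag{3}$$

Label each pair so that $x=g(u)\ge y=g(v)$. Put $\delta=x-y$ and $\rho=\cosh x/\cosh y$. The pair contributes
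$$\sinh\delta\,\Big(w\,\frac{\sinh x}{\cosh y}-w'\,\frac{\sinh y}{\cosh x}\Big)$$
to the left side of (3). We use the identities
$$\cosh y=\cosh x\cosh\delta-\sinh x\sinh\delta,\qquad\cosh x=\cosh y\cosh\delta+\sinh y\sinh\delta .$$
The second shows that $\rho\ge\cosh\delta$. Together they show that the contribution plus $(\sqrt w-\sqrt{w'})^2$ equals
$$\Big(w\rho+\frac{w'}\rho\Big)\cosh\delta-2\sqrt{ww'}\ \ge\ w\rho\,\frac{\sinh^2\delta}{\cosh\delta}\ \ge\ w\delta^2 ,$$
where we again minimized over $\sqrt{w'}$.

Summing over pairs gives $\mathcal E(g)\le\alpha+SA\sinh^2\theta/H$. Finally, $\theta^2\le R\,\mathcal E(g)$ by the definition of $R$. ∎

**Proof of Theorem 5.** Lemma 12 gives $\ln^2(\phi_{\max}/\phi_{\min})\le4\alpha R$.

In Lemma 13, choose $\theta$ with $\theta(\theta-\tanh\theta)=\alpha R$. This yields $\theta\tanh\theta\le SAR\sinh^2\theta/H$, that is, $H\le SAR\,F(\alpha R)$. If $\alpha=0$, let $\theta\to0$ instead.

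For $x=\theta(\theta-\tanh\theta)$ we have $F(x)\le\cosh^2\theta$. By Cauchy–Schwarz,
$$\ln\cosh\theta=\int_0^\theta\tanh y\,dy\le\Big(\theta\int_0^\theta\tanh^2y\,dy\Big)^{1/2}=\sqrt x .$$
So $F(x)\le e^{2\sqrt x}$. The bound on $L$ follows from Lemma 10 and $1/\phi_{\min}\le S\phi_{\max}/\phi_{\min}$. ∎

The matching examples use a *tree with a corridor of length $n$*. Take a complete binary tree of depth $\lceil2\log_2n\rceil$, with $M\ge n^2$ states and root $0$, and attach a path $1,\dots,n$ to the root.

- In the tree, the three actions lead to the parent and the two children. The root's parent is state $1$.
- In the corridor, two actions lead forward and back. The third is a spare action.
- A move to a missing state is a self-loop.

If the spare actions never move forward, then $S\sim M$ and $D\sim n$ as $n\to\infty$.

**Proof of Theorem 6.** (a) Let $\theta(\theta-\tanh\theta)=x$, and put
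$$b_i=\frac{\cosh^2\theta}{\cosh^2(\theta(1-i/n))},\qquad0\le i\le n.$$
Let the spare action at $i$ move back with probability $b_i/b_{i-1}-1$, and stay otherwise. This is a valid probability for large $n$.

The walk is reversible for the measure that equals $1$ on the tree and $1/b_i$ at $i$. Take the target $t=n$. Multiply (2) by this measure, and sum over the tree and the states $1,\dots,i$. All interior terms cancel, leaving $h(i)-h(i+1)\ge AMb_i$. Hence
$$H\ge AM\sum_{i<n}b_i\sim AMn\cosh^2\theta\,\frac{\tanh\theta}\theta=AMn\,F(x).$$
Also
$$n\alpha=n\sum_{i=1}^n\Big(\sqrt{b_i/b_{i-1}}-1\Big)^2\longrightarrow\int_0^1\theta^2\tanh^2(\theta y)\,dy=x .$$
Theorem 5 supplies the matching upper bound on $H$.

(b) Take the minimizer $g$ of Lemma 11 for a pair $s,t$ with $\mathcal E(g)=1/R$. Nonzero weights are at least $1$, so that lemma shows that no action lowers $g$ by more than $1/R$.

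Put $\lambda=2\sqrt{\alpha_0R}$, and let an action from $u$ to $v$ succeed with probability $\exp(-\lambda(g(u)-g(v))_+)$. This is the Metropolis rule. It fails with probability at most $\lambda/R=2\sqrt{\alpha_0/R}$.

Detailed balance gives $\phi\propto e^{\lambda g}$, so $\phi_{\max}/\phi_{\min}=e^\lambda$. Since $1-e^{-y/2}\le y/2$, the asymmetry is at most $\lambda^2\mathcal E(g)/4=\alpha_0$, with $\mathcal E$ computed in the original MDP. Lemma 10 gives the bound on $L$. ∎

### B.2 Few One-Way Actions

The next lemma writes $H$ as a hitting time in a continuous corridor of length at most $R$, whose trapdoors have the same masses $q_i$.

**Lemma 14.** *After reordering the $q_i$, there are numbers $0\le r_1\le\dots\le r_k\le\bar r\le R$ such that*
$$H=SA\Big(\bar r+\sum_{j=1}^k\ \sum_{i_1<\dots<i_j}q_{i_1}\cdots q_{i_j}\;r_{i_1}(r_{i_2}-r_{i_1})\cdots(\bar r-r_{i_j})\Big).$$

*Proof.* Let $f=H-h$, which takes values in $[0,H]$. Let $x_1\le\dots\le x_k$ be its values at the states with masses $q_1,\dots,q_k$. On $[0,H]$ define
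$$J(x)=SA+\sum_{i:\,x_i\le x}q_ix_i,\qquad G(x)=\int_0^x\frac{dy}{J(y)},\qquad\psi(x)=\int_x^H\frac{dy}{J(y)^2}.$$
Multiply (2) by $\psi(f(u))$, which vanishes at $t$, and sum over $u$:
$$\sum_{u,v}w(u,v)\,\psi(f(u))\,\big(f(v)-f(u)\big)\le SA\,\psi(0).$$

Label each pair so that $x=f(u)\le y=f(v)$. Its contribution is
$$w(y-x)\big(\psi(x)-\psi(y)\big)-(w'-w)(y-x)\psi(y).$$
By Cauchy–Schwarz on the first term, this is at least
$$w\big(G(y)-G(x)\big)^2-(w'-w)_+\,y\,\psi(y).$$
Summing over pairs,
$$\mathcal E(-G\circ f)\le SA\,\psi(0)+\sum_iq_ix_i\psi(x_i)=\int_0^H\frac{J(y)}{J(y)^2}\,dy=G(H).$$
So $G(H)^2\le R\,G(H)$, and $\bar r:=G(H)\le R$.

Put $r_i=G(x_i)$. The inverse $X$ of $G$ is piecewise linear with $X'=J(X)$, so
$$X(r)=SA\,r+\sum_iq_i\,X(r_i)\,(r-r_i)_+ .$$
Start from $H=X(\bar r)$ and substitute this identity into itself repeatedly. The result is the stated formula. ∎

**Proof of Theorem 7.** In Lemma 14, each product of lengths has $j+1$ nonnegative factors with sum $\bar r\le R$. By the AM–GM inequality it is at most $(R/(j+1))^{j+1}$. In the deterministic case the masses are positive integers with sum at most $k$, so $e_j\le\binom kj$. This proves both upper bounds.

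For sharpness, take a tree with a corridor of length $(k+1)n$. Let the spare actions at $n,2n,\dots,kn$ lead to the root, and let the other spare actions stay in place. There are $k$ one-way actions.

Let the target be the end of the corridor, and put $f(i)=h(0)-h(i)$. Summing (2) over the tree gives $f(1)=AM$. Inside the corridor, (2) reads
$$f(i+1)-2f(i)+f(i-1)=A+q(i)f(i).$$
So $f$ is increasing and convex, and $f(n)\ge AMn$. For $1\le j\le k$, its slope after $jn$ is at least $f(jn)$. Therefore
$$H\ge f((k+1)n)\ge AMn^{k+1}\sim SA\,\big(D/(k+1)\big)^{k+1}.\qquad∎$$

### B.3 Open Grids

Here constants may depend on $d$, and distances are in the maximum norm. Put $\omega=\sqrt k\,\ln\ln S$. We may assume that exactly $k$ actions are redirected, by allowing some to keep their destinations.

A grid edge is *damaged* if one of the two actions that originally crossed it is redirected. Otherwise it is *intact*. An action is *special* if it is redirected or originally crossed a damaged edge. There are at most $k$ damaged edges and at most $2k$ special actions. Every other action is a self-loop or crosses an intact edge.

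Let $B$ be the set of states that have a special action. Then $1\le|B|\le2k$, and $B$ contains both ends of every damaged edge. A *link* is either an intact edge, usable in both directions, or a special action.

In the plane we need weights, to offset the logarithmic growth of resistance. Let
$$m(u)=1+\eta\ln\big(1+\operatorname{dist}(u,B)\big),\qquad\eta=\begin{cases}k^{-1/2}&d=2,\\0&d\ge3.\end{cases}$$
Set $c_e=\sqrt{m(u)m(v)}$ for an intact edge $e=\{u,v\}$, and $c_e=1$ for a special action. For $d=2$, comparison with an integral gives
$$\sum_{j=1}^S\frac1{j(1+\eta\ln j)}\le1+\frac{\ln(1+\eta\ln S)}\eta=O(\omega).\tag{4}$$

The upper bound has two ingredients. The logarithm of a shifted hitting time has energy at most about $2k$. And a route between two states can be spread thinly, except on at most about $k/(d-1)$ links.

Let
$$K=A\sum_um(u),\qquad f=H-h+K,\qquad g=\ln(f/\sqrt m),\qquad\Psi(\delta)=2\cosh\delta-2 .$$
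Put $\delta_e=|g(v)-g(u)|$ for an intact edge $\{u,v\}$, and $\delta_e=(g(v)-g(u))_+$ for a special action from $u$ to $v$.

**Lemma 15.** *Summing over all links, $\sum_ec_e\Psi(\delta_e)\le2k+O(\omega)$.*

*Proof.* For every $u$ we have $\sum_vw(u,v)(f(v)-f(u))\le A$. For $u\ne t$ this follows from (2), and at $t$ it holds because $f$ is largest there. Multiply by $m(u)/f(u)$, sum over $u$, and use $f\ge K$:
$$\sum_{u,v}w(u,v)\Big(\sqrt{m(u)m(v)}\;e^{g(v)-g(u)}-m(u)\Big)\le1 .$$
The two actions across an intact edge contribute exactly
$$c_e\Psi(\delta_e)-\big(\sqrt{m(u)}-\sqrt{m(v)}\big)^2.$$
A special action has $m(u)=1\le m(v)$, so it contributes at least $e^{g(v)-g(u)}-1\ge\Psi(\delta_e)-1$. The remaining actions contribute zero. Thus
$$\sum_ec_e\Psi(\delta_e)\le2k+1+\sum_{\{u,v\}\text{ intact}}\Big(\sqrt{m(u)}-\sqrt{m(v)}\Big)^2 .$$

For $d\ge3$ the last sum vanishes. For $d=2$, there are $O(kj)$ edges whose ends are at distances $j-1$ and $j$ from $B$. Each contributes at most $\eta^2/(4j^2(1+\eta\ln j))$. Since $k\eta^2=1$, the sum is $O(\omega)$ by (4). ∎

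**Lemma 16.** *There are a set $\Gamma_0$ of at most $k/(d-1)+2\lceil\sqrt k\rceil$ links, and a random simple path of links from $s$ to $t$, such that*
$$\sum_{e\notin\Gamma_0}p_e^2/c_e=O(\omega),$$
*where $p_e$ is the probability that the path uses $e$.*

*Proof.* Erasing loops only lowers the $p_e$, so we need not keep the path simple.

*Step 1: counting segments.* The damaged edges cut each axis-parallel line into *segments*, which may be single states. Each state lies on $d$ segments, one for each direction. Call a segment *long* if it has at least $4k$ states, and *short* otherwise.

A line has at most $k+1\le2k$ segments and $N\ge8k^2$ states, so it contains a long segment. A line with $j$ damaged edges therefore has at most $j$ short segments. In total there are at most $k$ short segments.

Among the paths from $s$ to $t$ with the fewest special actions, choose a shortest one, $\Gamma=(u_0,\dots,u_\ell)$. Suppose a segment through $u_i$ contains an earlier state $u_j$. By minimality, $\Gamma$ runs straight along that segment from $u_j$ to $u_i$. This can happen for only one of the segments through $u_i$. Hence *each $u_i$ lies on at least $d-1$ segments that contain no earlier state of $\Gamma$*.

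Call $i$ *open* if one of these new segments is long, and choose such a segment $\sigma_i$. The $\sigma_i$ are distinct. Each index that is not open uses up $d-1$ short segments, so there are at most $k/(d-1)$ such indices.

Let $r=\lceil\sqrt k\rceil\le k$. If at most $2r$ indices are open, take $\Gamma$ as the path and let $\Gamma_0$ be its set of links. Otherwise let $I$ be the first $r$ open indices and $I'$ the last $r$. Let $\Gamma_0$ consist of the links of $\Gamma$ before $u_{\max I}$ and after $u_{\min I'}$. It has the required size. It remains to join $\{u_i:i\in I\}$ to $\{u_i:i\in I'\}$ by a well-spread random route.

*Step 2: clean coordinates.* Call a value *clean* for coordinate $l$ if no state of $B$ has that value as its $l$th coordinate. For each coordinate, at most $2k$ values are not clean. A state is clean if all its coordinates are. A lattice path on which every state has some clean coordinate avoids $B$, so it is intact.

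Two clean states are thus joined by an intact *staircase*, which changes coordinates $1,\dots,d$ in turn. A long segment in direction $l$ contains a state whose $l$th coordinate is clean. That state is joined to any clean state by the intact path that changes coordinate $l$ last.

It follows that all long segments are connected through intact edges. By minimality, $\Gamma$ uses no special action between two open indices. In particular, every $u_i$ with $i\in I$ is within distance $k+r\le2k$ of $x=u_{\min I}$.

*Step 3: a random route.* Let $n_j=8k\,2^j$, and let $J$ be the least index with $n_J\ge N$. For $0\le j\le J$, let $Q_j$ be the box of states within distance $n_j$ of $x$. Each side of $Q_j$ has at least $\min(n_j,N)\ge n_j/2$ values, of which at least $n_j/4$ are clean. Choose independent uniform clean states $z_j\in Q_j$.

Independently, choose $i\in I$ uniformly. Fix a run of $4k$ consecutive states of $\sigma_i$ containing $u_i$. At least $2k$ of them have a clean coordinate in the direction of $\sigma_i$. Choose $z$ uniformly among these, and note that $z\in Q_0$. The route has three legs.

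1. *From $u_i$ to $z$ along $\sigma_i$.* At most $4kr$ edges can occur. Each has probability at most $1/r$, because distinct segments share no edge. The squared probabilities sum to at most $4\sqrt k$.

2. *From $z$ to $z_0$, changing the coordinate along $\sigma_i$ last.* Given $i$, using a particular edge prescribes either the random coordinate of $z$ or a coordinate of $z_0$. So each edge has probability at most $1/(2k)$. The leg has length $O(k)$, so the squared probabilities sum to $O(1)$.

3. *Along staircases through $z_0,z_1,\dots,z_J$.* The staircase from $z_j$ to $z_{j+1}$ stays in $Q_{j+1}$. Using a particular edge prescribes $d-1$ independent coordinates, which has probability at most $(4/n_j)^{d-1}$. Summing over $j$, an edge at $u$ is used with probability $O(\rho(u)^{1-d})$, where $\rho(u)=k+\operatorname{dist}(u,x)$.

Since $c_e\ge1$, the first two legs contribute $O(\omega)$ to the weighted sum of squares. Since $c_e$ is at least the smaller value of $m$ at the ends of $e$, the third leg contributes
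$$O\Big(\sum_u\rho(u)^{2-2d}/m(u)\Big).$$
For $d\ge3$ this is $O(1)$.

For $d=2$, counting lattice points shows that the $n$th smallest value of $\rho$ is at least $\max(k,\sqrt n/2)$. Likewise, the $n$th smallest value of $1+\operatorname{dist}(\cdot,B)$ is at least $\sqrt{n/(8k)}$, which exceeds $n^{1/4}$ when $n>64k^2$. The rearrangement inequality and (4) give
$$\sum_u\frac1{\rho(u)^2m(u)}\le64+\sum_{n=1}^S\frac{16}{n(1+\eta\ln n)}=O(\omega).$$

*Step 4: joining the ends.* Build a second route in the same way from $I'$. In both constructions $Q_J$ is the whole grid, so we may use the same $z_J$. Follow $\Gamma$ from $s$ to the start of the first route, then the first route, then the second route backwards, and then $\Gamma$ to $t$.

Outside $\Gamma_0$, $p_e$ is at most the sum of the probabilities for the six legs. The square of this sum is at most six times the sum of their squares, which completes the proof. ∎

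**Proof of Theorem 8, upper bound.** Let $\beta>0$ satisfy $\cosh\beta=d$. Then $\Psi(\beta)=2(d-1)$ and $\Lambda_d=e^{\beta/(d-1)}$. Put $\mu=\Psi'(\beta)$. The tangent line to the convex function $\Psi$ at $\beta$ gives
$$\delta\le b+\frac{\Psi(\delta)}\mu,\qquad b=\beta-\frac{2(d-1)}\mu .$$
Taking $\delta=0$ shows that $b\ge0$. We use this inequality on $\Gamma_0$. On the other links, AM–GM and $\delta^2\le\Psi(\delta)$ give
$$p_e\delta_e\le\frac{c_e\Psi(\delta_e)}\mu+\frac{\mu p_e^2}{4c_e}.$$

Add the increments of $g$ along the random path and take expectations. By Lemmas 15 and 16,
$$\begin{aligned}
g(t)-g(s)&\le\sum_{e\in\Gamma_0}\delta_e+\sum_{e\notin\Gamma_0}p_e\delta_e\\
&\le b\,|\Gamma_0|+\frac1\mu\sum_ec_e\Psi(\delta_e)+\frac\mu4\sum_{e\notin\Gamma_0}\frac{p_e^2}{c_e}\\
&\le\frac{bk}{d-1}+\frac{2k}\mu+O(\omega)\ =\ \frac{\beta k}{d-1}+O(\omega).
\end{aligned}$$
Now $f(s)=K$, $f(t)\ge H$ and $1\le m\le1+\ln N$. Therefore
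$$H\le K\sqrt{m(t)/m(s)}\;e^{g(t)-g(s)}\le2dS(1+\ln N)^{3/2}\,\Lambda_d^k\,e^{O(\omega)} .$$
Since $e^{\omega}=(\ln S)^{\sqrt k}$, inequality (1) gives the upper bound. ∎

**Proof of Theorem 8, lower bound.** Let $n$ be the largest nonnegative integer with
$$(d-1)n^d+(2d+1)n^{d-1}\le k .$$
Then $n^d=k/(d-1)-O(k^{1-1/d})$. If $n<2$, then $k$ is bounded in terms of $d$, and $L\ge SA$ suffices. So assume $n\ge2$.

Place a cube of side $n$ in the grid, away from the outer wall. List its states as $y_1,\dots,y_{n^d}$ in lexicographic order, with the first coordinate varying fastest. Let $o$ be the outside neighbor of $y_1$ in the first direction. Redirect three kinds of action:

- In each state of the cube, the $d-1$ actions that increase coordinates $2,\dots,d$ now lead to $o$.
- At the end of each row but the last, the action that increases the first coordinate now leads to the start of the next row.
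- Every action that enters the cube from outside, except $o\to y_1$, becomes a self-loop.

At most $k$ actions are redirected. The complement of the cube is connected, so the MDP is communicating.

Choose $\lambda>1$ with $\lambda+\lambda^{-1}=2d-(d-1)3^{-n}$. Then $\lambda\ge3$ and $\lambda=e^\beta(1-O(3^{-n}))$. Define $\chi(y_i)=\lambda^i$, and $\chi=0$ outside the cube. For $i<n^d$, the sum of $\chi$ over the $2d$ destinations from $y_i$ is at most
$$\lambda^i\big(\lambda+\lambda^{-1}+(d-1)\lambda^{-n}\big)\le2d\,\lambda^i .$$
Let $p$ be the probability that the walk from $y_1$ reaches $t=y_{n^d}$ before leaving the cube. Until one of these events occurs, $\chi$ along the walk is a supermartingale. Hence $p\le\lambda^{1-n^d}$.

Now sum (2) over the states outside the cube. The weights among them are symmetric and the only entrance is $o\to y_1$, so
$$h(o)-h(y_1)=A(S-n^d).$$
Every path from outside to $t$ passes through $o$. Thus $h\ge h(o)$ outside the cube, and $h(y_1)\ge(1-p)h(o)$. Combining these facts with $n^d\le k\le S/2$,
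$$H\ge h(o)\ge\frac{A(S-n^d)}p\ge S\lambda^{n^d-1}\ge S\,e^{\beta n^d-O(1)}=S\,\Lambda_d^k\,e^{-O(k^{1-1/d})}.$$
Finally, $L\ge H/2$ by (1). ∎
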